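\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathcal O}
\newcommand{\xx}{\bm x}
\newcommand{\Nproj}{\mathtt{Nproj}}
\newcommand{\Rproj}{\mathtt{Rproj}}
\newcommand{\Wall}{\mathtt{Wall}}
\DeclareMathOperator{\Bproj}{Bproj}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\discrim}{discrim}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\sqrfree}{sqrfree}
\DeclareMathOperator{\zero}{Zero}
\DeclareMathOperator{\vol}{vol}

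\title{\textbf{Proving Inequalities with One Sample Point\\ via a Projection of Singly Exponential Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f\in\Z[x_1,\ldots,x_n]$ have degree $d\ge1$. Han, Jin and Xia reduced the inequality $f\ge0$ to two conditions: the odd-multiplicity factors of the leading coefficient and the discriminant are semi-definite, and a univariate test succeeds over every connected component of the complement of the even-multiplicity factors. We show that one test suffices if the factors are replaced by the residue fields of the places of even ramification index. The resulting projection operator, $\Rproj$, decides $f\ge0$ from a single sample point. For every $f$ and every variable ordering, the degrees of the projection polynomials of each level sum to at most $2^{(n-1)(n-2)/2}d^n$, and the bit complexity is singly exponential. By contrast, for $n\ge3$ the operator of Han, Jin and Xia and its later GCD refinements reach degree at least $2^{2^{n-3}}$ on an explicit positive polynomial of degree less than $4n^2$. The new operator also computes global infima and solves inequalities with one parameter. Our running time bound does not improve on that of critical point methods.
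\end{abstract}

\section{Introduction}

Write $\xx_n=(x_1,\ldots,x_n)$ and order the variables by $x_1\prec\cdots\prec x_n$. We study three problems.

\medskip
\textbf{Problem 1.} Given $f\in\Z[\xx_n]$, decide whether $f\ge0$ on $\R^n$.

\textbf{Problem 2.} Given $f\in\Z[\xx_n]$, determine $\inf f(\R^n)$.

\textbf{Problem 3.} Given $f\in\Z[k,\xx_n]$, determine the set of real $k_0$ for which $f(k_0,\xx_n)\ge0$ on $\R^n$.
\medskip

All three can be solved in singly exponential time by critical point methods, which eliminate all the variables together \cite{GV,Renegar,BPR}. For Problem 1 these methods take $\tau^{O(1)}d^{O(n)}$ bit operations, where $d\ge2$ is the degree and $\tau$ the bit size of the coefficients. See \cite{BGS} for recent estimates and implementations.

The other main approach eliminates one variable at a time by a projection operator, as in Cylindrical Algebraic Decomposition (CAD) \cite{Collins}. Smaller operators were found by Hong \cite{Hong}, McCallum \cite{McCallum} and Brown \cite{Brown}, and strict inequalities require only the open cells \cite{Strz}. The difficulty is that the degree may be squared at every step. Iterated resultants and discriminants are known to contain extraneous factors \cite{BM}, and equational constraints can be used to remove some of them \cite{ED}.

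Han, Jin and Xia \cite{HJX} designed an operator $\Nproj$ for the three problems above. Their main theorem (Theorem \ref{thm:HJX} below) treats the odd factors of the leading coefficient and the discriminant recursively, with no resultants between them. The even factors still require a sample point in every connected component of their complement. Han, Dai and Xia \cite{HDX} and Han, Dai, Hong and Xia \cite{HDHX} reduced this second part by taking GCDs over different projection orders. Their operators $\mathtt{Hp}$ and $\mathtt{Np}$ are the strongest refinements that we know. The complexity is believed in \cite{HJX}, and stated in \cite{HDX}, to remain doubly exponential.

We remove the second part. Our operator $\Rproj$ uses the ramification of the field defined by a polynomial. Put
\[\Gamma(n,d)=2^{(n-1)(n-2)/2}\,d^{\,n}.\]
The following results hold for polynomials with integer coefficients, with no assumption of smoothness or of generic coordinates.
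\begin{enumerate}
\item An irreducible polynomial is semi-definite if and only if its projection polynomials are semi-definite and one specialization, at any point where the leading coefficient and the discriminant are nonzero, has no real root (Theorem \ref{thm:step}). Hence Problem 1 needs one sample point and no lifting phase (Theorem \ref{thm:main}).
\item The degrees of the projection polynomials of each level sum to at most $\Gamma(n,d)$ (Theorem \ref{thm:degree}), and Problem 1 is solved deterministically in $\tau^{O(1)}(2^nd)^{O(n^3)}$ bit operations (Theorem \ref{thm:time}). Brown's operator, $\Nproj$, $\mathtt{Hp}$ and $\mathtt{Np}$ admit no singly exponential degree bound, even with the best variable ordering (Theorem \ref{thm:lower}).
\item The same degree bound holds with parameters, if they are counted among the $n$ variables. With one parameter, the exponent $n$ of $d$ is optimal (Proposition \ref{prop:sharp}). Problem 3 reduces to at most $2\Gamma(n+2,d+2)+1$ rational instances of Problem 1, without the ``bad values'' of \cite{HJX} (Theorem \ref{thm:k}).
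\end{enumerate}
To our knowledge, no earlier operator of this kind has a singly exponential degree bound for all inputs. The improvement is to the projection theorem and to its worst case. We do not claim that $\Rproj$ is smaller than $\Nproj$ on every input, and our time bound is weaker than that of critical point methods.

The criterion rests on two classical ideas: orderings lift from residue fields, as in the Baer--Krull theorem \cite{BCR}, and real branches can be read from rational Puiseux expansions \cite{Duval}. The degree bound uses Takayama's extension theorem \cite{Takayama}, which was devised for inductions on dimension in birational geometry.

Section \ref{se:idea} explains the method on an example, and Section \ref{se:pre} collects the background. Section \ref{se:old} proves the lower bound for the earlier operators. Section \ref{se:one} introduces $\Rproj$ and treats Problem 1, and Section \ref{se:two} treats Problems 2 and 3. Two more examples close the paper.

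\section{Main idea}\label{se:idea}

The next example shows why the even factors cannot simply be ignored, and what we keep in their place.

\begin{ex}\label{ex:idea}
Decide the nonnegativity of each of
\[f_\pm=(z^2\pm2)^2+x^2+y^2-1.\]
Both are monic in $z$, and both have discriminant $256\,q\,p^2$, where $q=x^2+y^2+3$ and $p=x^2+y^2-1$. The method of \cite{HJX} proves $q\ge0$ and builds an open CAD for $p$, which has five sample points. Only the point inside the unit disc distinguishes $f_+$ from $f_-$. We proceed differently.

Step 1. Record where the roots in $z$ branch. Over $q=0$ they branch at $z=0$, and the function field of this curve is defined by $q$. Over $p=0$ they branch at $z^2=\mp2$, and the field is $\Q(x)(\sqrt{1-x^2},\sqrt{\mp2})$. It is generated by the sum of the two radicals, whose minimal polynomial, written in the variable $y$, is
\[h_+=y^4+2(1+x^2)y^2+(3-x^2)^2\quad\text{or}\quad h_-=y^4-2(3-x^2)y^2+(1+x^2)^2.\]

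Step 2. Repeat this for $q$ and $h_\pm$ separately. From $q$ we get $x^2+3$. The field of $h_\pm$ ramifies only over $x=1$ and $x=-1$, with residue field $\Q(\sqrt{\mp2})$, so we get $x^2\pm2$. The discriminant of $h_+$ is $2^{14}(x^2-3)^2(x^2-1)^2$, but the field does not ramify over $x^2-3$ and this factor is dropped.

Step 3. Take the single point $(2,0,0)$, where $f_\pm=7>0$. None of
\[f_\pm(2,0,z),\quad q(2,y),\quad h_+(2,y)=y^4+10y^2+1,\quad h_-(2,y)=y^4+2y^2+25,\quad x^2+3\]
has a real root. Since $x^2+2$ has none either, $f_+\ge0$. Since $x^2-2$ has one, $f_-$ takes negative values.
\end{ex}

Roughly speaking, real roots can first appear only where roots branch with even order at a real point. Whether this happens is again a question of semi-definiteness, in one variable fewer. Crossings of different branches are never recorded, and this is what keeps the degrees small.

\section{Preliminaries}\label{se:pre}

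Degree means total degree. An \emph{irreducible} polynomial is a nonconstant irreducible element of $\Z[\xx_n]$, taken up to sign. The \emph{level} of a polynomial is the largest $j$ such that $x_j$ occurs in it. Its \emph{odd} and \emph{even factors} are its irreducible factors of odd and even multiplicity, and $\sqrfree$ denotes the product of all its distinct irreducible factors. A polynomial is \emph{semi-definite} on a set if it does not take both a positive and a negative value there. We write $\zero(\cdot)$ for the set of common real zeros, and regard $\R^0$ as a point.

\begin{defn}[\cite{Brown,HJX}]
Brown's operator is
\[\Bproj(f,x_l)=\Res\big(\sqrfree(f),\partial\sqrfree(f)/\partial x_l,\,x_l\big).\]
For $f$ irreducible of level $l$ it equals $\pm\lc(f,x_l)\discrim(f,x_l)$, and we abbreviate it to $\Bproj(f)$. The set $\Nproj_1(f,x_l)$ consists of the odd factors of $\lc(f,x_l)$ and those of $\discrim(f,x_l)$. The polynomial $\Nproj_2(f,x_l)$ is the product of their remaining irreducible factors.
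\end{defn}

\begin{thm}[{\cite[Section 5]{HJX}}]\label{thm:HJX}
Let $f$ be irreducible of level $n\ge2$, and let $U$ be a connected component of $\Nproj_2(f,x_n)\ne0$. Then $f$ is semi-definite on $U\times\R$ if and only if the members of $\Nproj_1(f,x_n)$ are semi-definite on $U$ and $f(\alpha,x_n)$ is semi-definite for some $\alpha\in U$ at which none of them vanishes. If $f\ge0$ on $\R^n$, they are semi-definite on all of $\R^{n-1}$.
\end{thm}

\begin{lem}[{\cite[Section 5]{HJX}}]\label{lem:conn}
Let $p,q\in\R[\xx_m]$ be nonzero and coprime, and let $\Omega\subseteq\R^m$ be connected and open. Then $\Omega\setminus\zero(p,q)$ is connected. If $pq$ is semi-definite on $\Omega$, so are $p$ and $q$.
\end{lem}

\begin{lem}\label{lem:root}
Let $g$ be irreducible of level $m+1$, and let $\Omega\subseteq\R^m$ be connected and open. If $g$ is not semi-definite on $\Omega\times\R$, then $g(a,x_{m+1})$ has a real root for all $a$ in a nonempty open subset of $\Omega$.
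\end{lem}
\begin{proof}
By continuity it suffices to find one $a\in\Omega$ such that $g(a,\cdot)$ takes both signs. If there is none, then $g(a,y)g(a,y')\ge0$ for all $a\in\Omega$ and $y,y'\in\R$. Choose an integer $c$ with $g(\xx_m,c)\ne0$. Each irreducible factor of $g(\xx_m,c)$ divides $g(\xx_m,c')$ for only finitely many integers $c'$, so these two polynomials are nonzero and coprime for some $c'$. By Lemma \ref{lem:conn}, $g(\xx_m,c)$ has a constant nonzero sign on a dense subset of $\Omega$. Hence $g$ is semi-definite on $\Omega\times\R$, a contradiction.
\end{proof}

Put $\K_m=\Q(\xx_m)$. An irreducible $g$ of level $m+1$ \emph{defines} the finite extension $L_g=\K_m[x_{m+1}]/(g)$ of $\K_m$.

\begin{defn}\label{de:place}
A \emph{place} of a finite extension $L/\K_m$ is a normalized discrete valuation $v$ of $L$ that restricts to $e_v\operatorname{ord}_{p_v}$ on $\K_m$, for an irreducible $p_v\in\Z[\xx_m]$ and an integer $e_v\ge1$. It is \emph{even} if $e_v$ is even. Let $i$ be the level of $p_v$, let $\xx'$ be $\xx_m$ with $x_i$ omitted, and put $\K'=\Q(\xx')$. The residue field $\kappa_v$ is finite over $\K'$. Renaming $\xx'$ as $\xx_{m-1}$, in order, makes $\kappa_v$ a finite extension of $\K_{m-1}$.
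\end{defn}

The field $L$ is a function field in one variable over $\K'$, of characteristic zero. So its completion at $v$ has the form
\begin{equation}\label{eq:comp}
\kappa_v((\varpi)),\qquad\text{with }\K'\subseteq\kappa_v,\quad p_v=\gamma\varpi^{e_v},\quad\gamma\in\kappa_v^*.
\end{equation}

\begin{lem}\label{lem:disc}
If $v$ is a place of $L_g$ with $e_v>1$, then $p_v$ divides $\discrim(g,x_{m+1})$. In particular there are finitely many even places.
\end{lem}
\begin{proof}
Let $\delta\ge2$ be the degree of $g$ in $x_{m+1}$, and choose an integer $c$ with $p_v\nmid g(\xx_m,c)$. The polynomial $y^\delta g(\xx_m,c+1/y)$ defines the same field and has the same discriminant, and its leading coefficient is prime to $p_v$. If its discriminant were also prime to $p_v$, the field would be unramified over $p_v$.
\end{proof}

The remaining material is needed only for the degree bound; our reference is \cite{Laz}. Let $X$ be a smooth complex projective variety of dimension $m\ge1$, with canonical divisor $K_X$. The \emph{volume} of a divisor $D$ is
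\[\vol(D)=\limsup_{q\to\infty}\ m!\,q^{-m}\dim H^0(X,qD),\]
and $D$ is \emph{big} if $\vol(D)>0$. The volume is homogeneous of degree $m$, does not decrease when an effective divisor is added, and equals $D^m$ for nef $D$. For a prime divisor $T$, the \emph{restricted volume} $\vol_{X|T}(D)$ is defined in the same way, in dimension $m-1$, from the image of $H^0(X,qD)$ in $H^0(T,qD|_T)$.

\begin{thm}[{\cite[Theorem 4.1]{Takayama}; see also \cite{Varolin}}]\label{thm:Tak}
Let $T\subset X$ be a smooth prime divisor. Let $B$ be an integral divisor with $B\sim_\Q A+E$, where $A$ is an ample $\Q$-divisor, $E$ is an effective $\Q$-divisor not containing $T$, and $(T,E|_T)$ is Kawamata log terminal (klt). Then
\[H^0(X,q(K_X+T+B))\longrightarrow H^0(T,q(K_T+B|_T))\]
is surjective for all $q\ge1$.
\end{thm}

\begin{thm}[\cite{BFJ}]\label{thm:BFJ}
The volume is continuously differentiable on the cone of big classes. Its derivative at a big divisor $D$ in the direction of a prime divisor $T$ is $m\vol_{X|T}(D)$.
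\end{thm}

\begin{lem}[{Siu, see \cite[Theorem 2.2.15]{Laz}}]\label{lem:Siu}
If $D$ and $M$ are nef and $D^m>m\,D^{m-1}\cdot M$, then $D-M$ is big.
\end{lem}

Let $\pi:X\to\PP^m$ be a surjective morphism, and let $H$ be the pullback of the hyperplane at infinity. Then $\pi$ is finite over an open set $P^\circ$ whose complement has codimension at least two. The Jacobian of $\pi$ defines the effective \emph{ramification divisor} $R\sim K_X+(m+1)H$. The next lemma is a standard argument going back to Koll\'ar \cite{Kollar}.

\begin{lem}\label{lem:gg}
$(1)$ If $B$ is a big integral divisor, the global sections of $\pi_*\OO_X(K_X+B+mH)$ span its generic stalk. $(2)$ The linear system $|R|$ has no base point over $P^\circ$.
\end{lem}
\begin{proof}
Let $\mathcal J\ne0$ be the asymptotic multiplier ideal of $B$, and put $\mathcal G=\OO_X(K_X+B)\otimes\mathcal J$. Nadel vanishing \cite[Theorem 11.2.12]{Laz} gives $H^j(X,\mathcal G(tH))=0$ for $j>0$ and $t\ge0$. So $\mathcal G$ has no higher direct images \cite[Lemma 4.3.10]{Laz}, and $H^j(\PP^m,(\pi_*\mathcal G)(m-j))=0$ for $j>0$. By Castelnuovo--Mumford regularity, $(\pi_*\mathcal G)(m)$ is globally generated. This gives (1). For $B=H$ the ideal $\mathcal J$ is trivial, so $\pi_*\OO_X(R)$ is globally generated. This gives (2), since $\pi$ is finite over $P^\circ$.
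\end{proof}

Our varieties will be defined over $\Q$. Their complex components are conjugate. We apply the above results to each component, and sum volumes and intersection numbers over the components.

\section{The earlier projection operators}\label{se:old}

For a set $J$ of at least two variables, the operators of \cite{HDX,HDHX} are defined by
\[\mathtt{Hp}(f,J)=\gcd_{x\in J}\Bproj(\mathtt{Hp}(f,J\setminus\{x\}),x),\qquad
\mathtt{Np}(f,J)=\gcd_{x\in J}\Bproj(\mathtt{Np}(f,J\setminus\{x\}),x).\]
The initial values are $\mathtt{Hp}(f,\{x\})=\Bproj(f,x)$ and $\mathtt{Np}(f,\{x\})=\Nproj_2(f,x)$. The method of \cite{HJX} applies $\Bproj$ repeatedly to $\Nproj_2(f,x_n)$. We bound all of these from below by repeated composition, the device used in \cite{DH,BD}.

\begin{thm}\label{thm:lower}
For $n\ge3$ let
\[g=\prod_jx_j\prod_{j\ne k}(x_j-2x_k)(x_j-2x_k-1),\qquad f=g^2+1.\]
Then $f$ is positive and irreducible, of degree $4n^2-2n$. Under every variable ordering, each of Brown's operator, $\Nproj$, $\mathtt{Hp}$ and $\mathtt{Np}$ produces from $f$ a nonzero univariate polynomial with at least $2^{2^{n-3}}$ distinct real roots.
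\end{thm}
\begin{proof}
Let $G$ divide $g+\sqrt{-1}$ in $\C[\xx_n]$. Then $G$ is constant on each hyperplane of $g=0$. The hyperplane $x_1=0$ meets all the others, so there is only one constant $c$, and $g$ divides $G-c$. Thus $G$ is constant or has degree $\deg g$. So $g\pm\sqrt{-1}$ are irreducible over $\C$, and $f$ is irreducible over $\Q$.

Let $I$ be a set of indices with $2\le|I|\le n-1$, and put $N=2^{n-1-|I|}$. Call a nonzero polynomial in the variables $x_j$, $j\in I$, \emph{rich} if it is divisible by
\[x_j\quad\text{and}\quad x_j-2^Nx_k-b\qquad(j\ne k\text{ in }I,\ b=0,\ldots,2^N-1).\]
The factors of $g$ not involving $x_l$ divide $\lc(f,x_l)$. They change sign, so by Theorem \ref{thm:HJX} they are not in $\Nproj_1(f,x_l)$. Hence $\Bproj(f,x_l)$ and $\Nproj_2(f,x_l)$ are rich. A GCD of rich polynomials in the same variables is rich.

Let $Q$ be rich and $l\in I$. The nonzero polynomial $\Bproj(Q,x_l)$ vanishes at the projection of any common zero of two distinct irreducible factors of $Q$. The pair $x_l$, $x_j-2^Nx_l-b$ therefore gives the factor $x_j-b$. The pair $x_j-2^Nx_l-b$, $x_l-2^Nx_k-b'$ gives the factor $x_j-2^{2N}x_k-(2^Nb'+b)$. So $\Bproj(Q,x_l)$ is rich if $|I|\ge3$. If $|I|=2$, it has the roots $0,\ldots,2^N-1$ with $N=2^{n-3}$, and these survive a final GCD.
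\end{proof}

For this $f$, the bound $\Gamma(n,4n^2-2n)$ that we prove below is $2^{O(n^2)}$.

\section{Solving Problem 1 via ramification projection}\label{se:one}

We allow the first $r$ variables to be parameters, as Section \ref{se:two} requires. Problem 1 is the case $r=0$.

\subsection{Notations}

A field has defining polynomials of arbitrarily large degree, so we must say which ones are allowed.

\begin{defn}
Let $L/\K_m$ have degree $\delta$. For an integer $a\ge0$, let $I_a(L)$ be the set of $\theta\in L$ whose characteristic polynomial $z^\delta+b_1z^{\delta-1}+\cdots+b_\delta$ has $b_j\in\Q[\xx_m]$ and $\deg b_j\le ja$ for all $j$. Let $a(L)$ be the least $a\ge1$ such that $I_a(L)$ spans $L$ over $\K_m$. A defining polynomial of $L$ is \emph{small} if its degree is at most $\delta\,a(L)$.
\end{defn}

For $m=0$ every defining polynomial is small. For $m\ge1$, let $O_\infty\subset\K_m$ be the valuation ring of rational functions of degree at most $0$. Then $\theta\in I_a(L)$ means that $\theta$ is integral at every place and $x_m^{-a}\theta$ is integral over $O_\infty$. So $I_a(L)$ is a $\Q$-vector space. It spans $L$ for large $a$, because $L$ has a basis that is integral over $\Q[\xx_m]$. For $a=a(L)$, a general element of $I_a(L)$ is primitive. Its minimal polynomial, cleared of denominators, is small.

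\begin{defn}
Let $g$ be irreducible of level $m+1$, and let $0\le r\le m$. For each even place $v$ of $L_g$ choose a small defining polynomial $h_v\in\Z[\xx_m]$ of $\kappa_v/\K_{m-1}$. Put
\begin{align*}
\Rproj_r(g)&=\{h_v:\ v\text{ is even and }p_v\text{ has level}>r\},\\
\Wall_r(g)&=\{p_v:\ v\text{ is even and }p_v\text{ has level}\le r\}.
\end{align*}
\end{defn}

Every $h_v$ has level $m$, and $\Wall_0(g)$ is empty. Correctness and the degree bound hold for any choice of the $h_v$. Section \ref{se:compute} computes one choice by linear algebra, resultants and factorization.

\subsection{Algorithm}

For a set $F$ of polynomials, let $F^l$ be its subset of level $l$.

\begin{alg}[\texttt{Rprojection}]\label{alg:proj}
\emph{Input:} a nonconstant $f\in\Z[\xx_n]$ and $0\le r<n$.
\begin{enumerate}
\item Put the odd factors of $f$ of level $>r$ in $F$, and the other odd factors in $W$.
\item For $l=n,n-1,\ldots,\max(r+1,2)$ and each $g\in F^l$, add $\Rproj_r(g)$ to $F$ and $\Wall_r(g)$ to $W$.
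\item Return $(F,W)$.
\end{enumerate}
\end{alg}

Call $\alpha\in\R^n$ \emph{admissible} if the nonzero polynomial $f\prod_{g\in F}\Bproj(g)$ does not vanish at $\alpha$.

\begin{alg}[\texttt{OnePoint}]\label{alg:one}
\emph{Input:} a nonconstant $f\in\Z[\xx_n]$. \emph{Output:} whether $f\ge0$ on $\R^n$.
\begin{enumerate}
\item Compute $F$ by Algorithm \ref{alg:proj} with $r=0$.
\item Choose one admissible $\alpha\in\Z^n$.
\item Return \textbf{true} if $f(\alpha)>0$ and, for all $l$ and $g\in F^l$, the polynomial $g(\alpha_1,\ldots,\alpha_{l-1},x_l)$ has no real root. Otherwise return \textbf{false}.
\end{enumerate}
\end{alg}

\subsection{The correctness of Algorithm \texttt{OnePoint}}

\begin{thm}\label{thm:step}
Let $g$ be irreducible of level $m+1$, and let $0\le r\le m$. Let $U\subseteq\R^r$ be a connected open set on which the members of $\Wall_r(g)$ are semi-definite. Let $\alpha\in U\times\R^{m-r}$ satisfy $\Bproj(g)(\alpha)\ne0$. Then $g$ is semi-definite on $U\times\R^{m+1-r}$ if and only if
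\begin{enumerate}
\item[$(1)$] every member of $\Rproj_r(g)$ is semi-definite on $U\times\R^{m-r}$, and
\item[$(2)$] $g(\alpha,x_{m+1})$ has no real root.
\end{enumerate}
\end{thm}
\begin{proof}
The case $m=0$ is clear, so let $m\ge1$. Put $y=x_{m+1}$, $L=L_g$ and $\Omega=U\times\R^{m-r}$. Call a point \emph{generic} if its coordinates are algebraically independent over $\Q$. Generic points are dense.

$\Longrightarrow$: The roots of $g(\alpha,y)$ are simple, so (2) holds. Suppose that $h_v\in\Rproj_r(g)$ violates (1), and let $i>r$ be the level of $p_v$. By Lemma \ref{lem:root}, $h_v(b',\cdot)$ has a real root for some generic $b'\in U\times\R^{m-1-r}$. So $\xx'\mapsto b'$ extends to an embedding $\kappa_v\to\R$. By \eqref{eq:comp} this gives an embedding $L\to\R((\varpi))$. The images of $x_i$ and $y$ solve the system
\[\xx'=b',\qquad g=0,\qquad\partial g/\partial y\ne0\]
in an ordered field containing $\R$. By Tarski's transfer principle the system has a real solution. Near this solution $g$ takes both signs, and its first $r$ coordinates lie in $U$ because $i>r$. This is a contradiction.

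$\Longleftarrow$: Suppose that (2) holds and $g$ is not semi-definite on $\Omega\times\R$. We show that (1) fails.

Let $P=\sqrfree(\Bproj(g))$. The number $\nu(a)$ of real roots of $g(a,y)$ is locally constant on $\Omega\setminus\zero(P)$. It is zero at $\alpha$, and it is positive somewhere by Lemma \ref{lem:root}. Remove from $\Omega$ the sets $\zero(p,q)$ for distinct irreducible factors $p,q$ of $P$. For each irreducible factor $p$, of level $i$, remove also $\zero(p,\partial p/\partial x_i)$. By Lemma \ref{lem:conn} the remaining open set $\Omega'$ is connected.

The closures of $\{\nu=0\}$ and $\{\nu>0\}$ cover $\Omega'$, so they share a point $b\in\Omega'$. Exactly one irreducible factor $p$ of $P$ vanishes at $b$. If $i$ is its level, then $\xx'$ and $t=p$ are analytic coordinates near $b$. Take a small box $B'\times(-\rho,\rho)$ around $b$ in these coordinates. After changing the sign of $p$ if necessary, we have on this box
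\[\nu>0\ \text{ for }t>0,\qquad\nu=0\ \text{ for }t<0.\]

Fix a generic $b'\in B'$. On the line $\xx'=b'$, the coordinate $x_i$ is a nonconstant convergent real power series $\xi(t)$. The substitution $\xx'\mapsto b'$, $x_i\mapsto\xi(t)$ embeds $\K_m$ in $\R((t))$. It sends $p$ to $t$ and induces the valuation $\operatorname{ord}_p$. For small $t>0$, the least real root of $g$ is given by a convergent real Puiseux series in $t$, possibly with finitely many negative exponents. Sending $y$ to this series extends the substitution to an embedding $\sigma$ of $L$ in the field of real Puiseux series.

Let $v$ be the place induced by $\sigma$, so that $p_v=p$, and put $e=e_v$. Extend $\sigma$ by continuity to the completion \eqref{eq:comp}. A real Puiseux series that is algebraic over $\R$ is a real constant. Hence $\sigma(\kappa_v)\subseteq\R$, and then $\sigma(\varpi)$ is a real multiple of $t^{1/e}$. So $\sigma(y)=\varphi(t^{1/e})$ for a convergent real Laurent series $\varphi$.

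It follows that $g$ vanishes at $\xx'=b'$, $x_i=\xi(w^e)$, $y=\varphi(w)$ for all small real $w\ne0$. If $e$ were odd, a negative $w$ would give a real root with $t<0$. So $v$ is even. Since $p$ changes sign on $\Omega$, it is not in $\Wall_r(g)$. Therefore $i>r$, $h_v\in\Rproj_r(g)$ and $b'\in U\times\R^{m-1-r}$.

Finally, $\sigma(\kappa_v)\subseteq\R$ gives a real root of $h_v(b',\cdot)$. This root is simple because $b'$ is generic. So $h_v$ violates (1).
\end{proof}

\begin{rem}
For $r=m$, condition (1) is empty. By Lemma \ref{lem:disc}, this case contains the sufficiency part of Theorem \ref{thm:HJX}, with a weaker hypothesis: only the factors of the discriminant lying under even places matter, and they need only be semi-definite. The leading coefficient contributes nothing further, as with projective delineability \cite{Michel}. For $r=0$ there is no hypothesis on $U$, and one point replaces all the components of $\Nproj_2\ne0$.
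\end{rem}

\begin{thm}\label{thm:main}
Let $(F,W)$ be the output of Algorithm \ref{alg:proj} for $f$ and $r$. Let $U\subseteq\R^r$ be a connected open set on which the members of $W$ are semi-definite, and let $\alpha\in U\times\R^{n-r}$ be admissible. Then $f\ge0$ on $U\times\R^{n-r}$ if and only if $f(\alpha)>0$ and no polynomial $g(\alpha_1,\ldots,\alpha_{l-1},x_l)$, with $g\in F^l$ and $r<l\le n$, has a real root. In particular, Algorithm \ref{alg:one} is correct.
\end{thm}
\begin{proof}
All signs refer to $U\times\R^{n-r}$. By Lemma \ref{lem:conn}, $f\ge0$ if and only if $f(\alpha)>0$ and every odd factor of $f$ is semi-definite. If this holds, Theorem \ref{thm:step} shows, by descending induction on the level, that every $g\in F$ is semi-definite and its specialization has no real root. Conversely, if no specialization has a real root, the same theorem shows by ascending induction that every $g\in F$ is semi-definite. All odd factors of $f$ lie in $F\cup W$, so they are semi-definite.
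\end{proof}

\subsection{The scale of the projection}

Bounding each degree in terms of the preceding one would again give a doubly exponential estimate. We use an invariant of the field that grows only linearly at each step.

\begin{defn}
A \emph{model} of a finite extension $L/\K_m$ is a smooth projective variety $X$ over $\Q$ with function field $L$, on which $\pi=(1:x_1:\cdots:x_m)$ is a morphism to $\PP^m$. With $H$ and $R$ as in Section \ref{se:pre}, put
\[V(L)=\vol(K_X+(m+2)H)=\vol(R+H).\]
For $m=0$ put $V(L)=[L:\Q]$.
\end{defn}

Models exist by resolution of singularities. If $X'\to X$ is a birational morphism of smooth projective varieties, then $K_{X'}$ is the pullback of $K_X$ plus an effective exceptional divisor, which adds no sections. So $V(L)$ does not depend on the model. We have $H^m=[L:\K_m]$. Since $\pi$ is finite over $P^\circ$, each place $v$ corresponds to a prime divisor $S_v\subset X$ with function field $\kappa_v$. It has multiplicity $e_v-1$ in $R$.

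\begin{lem}\label{lem:start}
If $g$ is irreducible of level $m+1$, then $V(L_g)\le(\deg g)^{m+1}$.
\end{lem}
\begin{proof}
This is clear for $m=0$. Otherwise choose a model that maps to the projective closure of $g=0$ in $\PP^{m+1}$. Let $Z$ be the normalization of a complex component of degree $d_1$, and let $X\to Z$ be the corresponding component of the model. Write $A$ for the pullback of a hyperplane to $Z$ or $X$.

The map $\pi$ is given by a subsystem of $|A|$, so $A-H$ is linearly equivalent to an effective divisor. By adjunction, $K_Z+C\sim(d_1-m-2)A$, where $C\ge0$ is the conductor. Pushing forward to $Z$ therefore embeds $H^0(X,q(K_X+(m+2)H))$ in $H^0(Z,qd_1A)$. So this component contributes at most $(d_1A)^m=d_1^{m+1}$. The degrees $d_1$ sum to $\deg g$.
\end{proof}

\begin{prop}\label{prop:small}
A small defining polynomial of $L$ has degree at most $V(L)$.
\end{prop}
\begin{proof}
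We may assume $m\ge1$. Choose a model on which $|R|=|M|+E$, with $|M|$ free of base points and $E$ fixed. By Lemma \ref{lem:gg}(2), $\pi(E)$ has codimension at least two. Put
\[\delta=H^m,\qquad a=\lfloor m\,H^{m-1}\cdot M/\delta\rfloor,\qquad B=(a+1)H-M.\]
The divisor $B$ is big by Lemma \ref{lem:Siu}, and $K_X+B+mH\sim E+aH$. By Lemma \ref{lem:gg}(1) and base change, the elements of $L$ with poles bounded by $E+aH$ span $L$ over $\K_m$.

No component of $E$ corresponds to a place or to a valuation over $O_\infty$. So these elements lie in $I_a(L)$, and $a(L)\le\max(a,1)$. As $M$ and $H$ are nef,
\[\delta\,a(L)\le H^m+m\,H^{m-1}\cdot M\le(H+M)^m\le\vol(H+R).\qedhere\]
\end{proof}

The next proposition is the central estimate.

\begin{prop}\label{prop:key}
Let $L/\K_m$ be finite, with $m\ge1$. Then
\[\sum_{v\ \mathrm{even}}\max\{V(\kappa_v),\deg p_v\}\le2^{m-1}V(L).\]
\end{prop}
\begin{proof}
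Choose a model on which $S_v$ is smooth for every even $v$, and let $S$ be the sum of these divisors. Then $S\le R$. If $m=1$, the left side is $\sum_v[\kappa_v:\Q]=\deg S\le\deg R\le V(L)$. So let $m\ge2$, and put
\[w_v=\vol\big(K_{S_v}+(m+2)H|_{S_v}\big),\qquad D=R+H+S\sim K_X+S+(m+2)H.\]

\emph{Step 1: $\max\{V(\kappa_v),\deg p_v\}\le w_v$.} Let $Y$ be a model of $\kappa_v/\K_{m-1}$ with a birational morphism to $S_v$. Let $H_Y$ be the pullback of a hyperplane of $\PP^{m-1}$, and let $H'$ be the pullback of $H$. Then $w_v=\vol(K_Y+(m+2)H')$.

The map $Y\to\PP^{m-1}$ is given by a subsystem of $|H'|$, so $H'-H_Y$ is linearly equivalent to an effective divisor. Hence $V(\kappa_v)=\vol(K_Y+(m+1)H_Y)\le w_v$. Also $K_Y+mH_Y$ is the class of the ramification divisor of $Y$, which is effective. Hence $w_v\ge\vol(H')=H^{m-1}\cdot S_v\ge\deg p_v$.

\emph{Step 2: $\sum_vw_v\le\sum_T\vol_{X|T}(D)$, where $T$ runs over the complex components of $S$.} Fix $T$ and an ample divisor $A$. For large $l$ the sheaf $\pi_*\OO_X(lH-A)$ is globally generated. Since $T$ meets $\pi^{-1}(P^\circ)$, we get $lH\sim A+E$ with $E$ effective and not containing $T$. For small rational $\varepsilon>0$,
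\[(m+2)H\sim_\Q\big((m+2-\varepsilon l)H+\varepsilon A\big)+\varepsilon E,\]
where the first summand is ample and $(T,\varepsilon E|_T)$ is klt.

By Theorem \ref{thm:Tak}, every section of $q(K_T+(m+2)H|_T)$ extends to a section of $q(K_X+T+(m+2)H)$. Multiply the extension by the $q$th power of the equation of $S-T$, which is not identically zero on $T$. The result is a section of $qD$. This shows that $\vol(K_T+(m+2)H|_T)\le\vol_{X|T}(D)$. Now sum over $T$.

\emph{Step 3: $\sum_T\vol_{X|T}(D)\le\frac12\vol(D)$.} The divisor $D$ is big, and $D=2S+(R-S+H)$ with $R-S+H$ effective. By homogeneity, the derivative of $\vol$ at $D$ in the direction $D$ is $m\vol(D)$. The derivative in an effective direction is nonnegative. So Theorem \ref{thm:BFJ} gives
\[m\vol(D)\ge2\sum_Tm\vol_{X|T}(D).\]

Finally $D\le2(R+H)$, so $\vol(D)\le2^mV(L)$. Together with the three steps, this proves the proposition.
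\end{proof}

\begin{thm}\label{thm:degree}
Let $f\in\Z[\xx_n]$ have degree $d\ge1$, and let $0\le r<n$. The output of Algorithm \ref{alg:proj} satisfies
\[\sum_{g\in F^l}\deg g\le\Gamma(n,d)\quad(r<l\le n),\qquad\sum_{p\in W}\deg p\le\Gamma(n,d).\]
\end{thm}
\begin{proof}
Give each odd factor $g$ of $f$ the weight $(\deg g)^n$. Give each new $h_v$ the weight $V(\kappa_v)$, and each new $p_v\in W$ the weight $\deg p_v$. Every weight is at least the degree, by Proposition \ref{prop:small}. The weight of each $g\in F$ is at least $V(L_g)$, by Lemma \ref{lem:start}.

Consider the total weight of $W$ and of the members of $F$ not yet projected. Initially it is at most $d^n$. By Proposition \ref{prop:key} with $m=l-1$, projecting level $l$ multiplies it by at most $2^{l-2}$. So it never exceeds $d^n\prod_{l=2}^n2^{l-2}=\Gamma(n,d)$.
\end{proof}

\subsection{Computing the projection}\label{se:compute}

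Let $g$ be irreducible of level $m+1\ge2$ and of degree at most $D\ge2$. Put $L=L_g$ and $\delta=[L:\K_m]$. The element $\eta=\lc(g,x_{m+1})\,x_{m+1}$ of $L$ is primitive and lies in $I_D(L)$. So $a(L)\le D^2$, and the discriminant $\Delta$ of $\eta$ has degree at most $N=D^3$. We represent elements of $L$ by their coordinates in the basis $1,\eta,\ldots,\eta^{\delta-1}$.

Integrality is commonly tested on Puiseux expansions \cite{vH}. We express that test by a differential operator, which makes the growth of the coefficients easy to follow. Let $(O,t,\mathcal E,\zeta)$ be either of
\[\Big(\Q[\xx_m]_{(p)},\ p,\ \frac{p}{\partial p/\partial x_i}\frac{\partial}{\partial x_i},\ \eta\Big),\qquad
\Big(O_\infty,\ \frac1{x_m},\ -\sum_{j=1}^mx_j\frac{\partial}{\partial x_j},\ \frac{\eta}{x_m^D}\Big),\]
where $p$ is irreducible of level $i$. The derivation $\mathcal E$ extends uniquely to $L$. Let $\overline O$ be the integral closure of $O$ in $L$. Put $\beta(s)=\prod(s-\lambda)$, the product over the rationals $\lambda\in[0,N)$ with denominator at most $\delta$.

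\begin{lem}\label{lem:int}
An element $\theta\in L$ lies in $\overline O$ if and only if $\beta(\mathcal E)\theta\in O[\zeta]$.
\end{lem}
\begin{proof}
The element $\zeta$ is integral over $O$, and its discriminant has order at most $N$. So $t^N\overline O\subseteq O[\zeta]\subseteq\overline O$. We have $\mathcal E=t\,d/dt$, with constants $\K'$ in the first case and $\Q(x_1/x_m,\ldots,x_{m-1}/x_m)$ in the second. Each completion of $L$ over $O$ has the form $\kappa((\varpi))$, with $t=\gamma\varpi^e$ and $e\le\delta$. There $\beta(\mathcal E)$ multiplies the coefficient of $\varpi^j$ by $\beta(j/e)$.

If $\theta\in\overline O$, all terms with $j/e<N$ are killed, so $\beta(\mathcal E)\theta\in t^N\overline O$. If $\theta\notin\overline O$, some term has $j<0$. This term survives, so $\beta(\mathcal E)\theta\notin\overline O$.
\end{proof}

Consider inputs in at most $n$ variables, of degree at most $D$ and bit size at most $\tau\ge2$. Call a procedure \emph{moderate} if it takes $(\tau D^n)^{O(1)}$ bit operations and its outputs have degree $D^{O(1)}$ and bit size $\tau D^{O(n)}$. All implied constants are absolute. Note that the output size must be linear in $\tau$.

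A bounded composition of moderate procedures is moderate. Determinants and kernels are moderate for polynomial matrices of size $D^{O(1)}$ and for integer matrices of size $D^{O(n)}$, by Cramer's rule and the usual bounds \cite[Chapter 8]{BPR}. Factorization is moderate by \cite{Lenstra} and Gelfond's bound on the coefficients of a factor.

\begin{prop}\label{prop:mod}
The sets $\Rproj_r(g)$ and $\Wall_r(g)$ can be computed by a moderate procedure.
\end{prop}
\begin{proof}
\emph{Integrality conditions.} On coordinate vectors, $\mathcal E$ acts by $u\mapsto(\mathcal E_0u+Mu)/q$. Here the derivation $\mathcal E_0$, the matrix $M$ and the denominator $q$ are polynomial, and are obtained moderately by implicit differentiation. We may assume that $q$ also clears the denominators of the input vector. Each application of $\mathcal E$ then raises the power of $q$ in the denominator by at most two. It adds $D^{O(1)}$ to the degree of the numerator and $\tau D^{O(n)}$ to its bit size. Since $\deg\beta\le D^5$, applying $\beta(\mathcal E)$ is moderate.

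Membership in $O[\zeta]$ means that the numerators are divisible by a given power of $p$, or, at infinity, that they obey given degree bounds. These conditions are linear, with the quotients as extra unknowns.

\emph{Residue fields.} Every even place lies over an irreducible factor $p$ of $\Delta$. Fix such a $p$, of level $i$, and consider the elements
\[p^{-N}\sum_{j<\delta}u_j\eta^j,\qquad u_j\in\K'[x_i],\quad\deg_{x_i}u_j<(N+1)\deg_{x_i}p.\]
The operator $\beta(\mathcal E)$ is $\K'$-linear. By Lemma \ref{lem:int}, those elements that lie in $\overline O$ are found from a linear system of size $D^{O(1)}$ over $\K'$. Compute a basis $\theta_1,\ldots,\theta_s$. It spans $\overline O/p\overline O$ over $\K'$, because $\overline O\subseteq p^{-N}O[\eta]$ and the $u_j$ may be reduced modulo $p^{N+1}$.

For an integer $c$, let $\chi_c\in\K'[x_i][z]$ be the characteristic polynomial of $\theta(c)=\sum_jc^j\theta_j$. Let $h_{v,c}$ be the characteristic polynomial over $\K'$ of the residue of $\theta(c)$ in $\kappa_v$. Up to a nonzero factor in $\K'$,
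\begin{equation}\label{eq:res}
\Res(p,\chi_c,x_i)=\prod_{v:\,p_v=p}h_{v,c}(z)^{e_v}.
\end{equation}
Indeed, both sides give the characteristic polynomial of $\theta(c)$ on the $\K'$-space $\overline O/p\overline O$.

There are at most $\delta\deg p\le D^4$ homomorphisms of $\K'$-algebras from $\overline O/p\overline O$ to an algebraic closure of $\K'$. Their values at $\theta(c)$ are the roots of \eqref{eq:res}. Two distinct homomorphisms agree at $\theta(c)$ for at most $s$ values of $c$. So some $c\in\{1,\ldots,sD^8\}$ separates them all, and we find one by maximizing the number of distinct roots of \eqref{eq:res}. For this $c$ the $h_{v,c}$ are distinct and irreducible, and they define the fields $\kappa_v$. The even places over $p$ therefore correspond exactly to the even factors of \eqref{eq:res} that involve $z$.

\emph{Small polynomials.} It remains to replace a defining polynomial by a small one. Univariate polynomials are already small. Otherwise we reuse the notation $L,\eta,\Delta,\delta,D$ for the field in question. If $\theta\in I_a(L)$, then $\operatorname{Tr}(\theta\eta^j)$ is a polynomial of degree at most $a+jD$. By Cramer's rule,
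\[\theta=\Delta^{-1}\sum_{j<\delta}u_j\eta^j,\qquad u_j\in\Q[\xx_m],\quad\deg u_j\le a+2\delta^2D.\]
Apply Lemma \ref{lem:int} to $\theta$ at the factors of $\Delta$, and to $x_m^{-a}\theta$ at infinity. For $a\le D^2$ this gives $I_a(L)$ from a rational linear system of size $D^{O(n)}$.

Try $a=1,2,\ldots$ until $I_a(L)$ spans $L$, and let $\theta_1,\ldots,\theta_s$ be a $\Q$-basis of it. By the same counting argument, $\sum_jc^j\theta_j$ has a squarefree characteristic polynomial for some $c\in\{1,\ldots,s\delta^2\}$. Clearing denominators gives a small defining polynomial.
\end{proof}

\begin{thm}\label{thm:time}
Let $f\in\Z[\xx_n]$ have degree $d\ge1$ and coefficients of bit size at most $\tau\ge2$. With the procedure of Proposition \ref{prop:mod}, Algorithms \ref{alg:proj} and \ref{alg:one} are deterministic and take $\tau^{O(1)}(2^nd)^{O(n^3)}$ bit operations.
\end{thm}
\begin{proof}
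Put $D=(2^nd)^n\ge\Gamma(n,d)$. By Theorem \ref{thm:degree}, each level has at most $D$ polynomials, all of degree at most $D$. By Proposition \ref{prop:mod}, each level multiplies the bit size by $D^{O(n)}$. So all bit sizes are $\tau D^{O(n^2)}$, and the projection takes $\tau^{O(1)}D^{O(n^2)}$ operations.

The polynomial $P=f\prod_{g\in F}\Bproj(g)$ has degree $D^{O(1)}$. We find an admissible point by giving the variables, one after another, values in $\{0,\ldots,\deg P\}$ that keep $P$ nonzero. Sturm sequences then perform the final tests in polynomial time.
\end{proof}

\section{Solving Problems 2 and 3}\label{se:two}

For $f\in\Z[\xx_n]$ and $1\le r<n$, let $\Sigma_r(f)$ be the interior of $\{a\in\R^r:f(a,\cdot)\ge0\text{ on }\R^{n-r}\}$.

\begin{lem}\label{lem:wall}
If $(F,W)$ is the output of Algorithm \ref{alg:proj} for $f$ and $r$, then $\prod_{p\in W}p$ vanishes on the boundary of $\Sigma_r(f)$.
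\end{lem}
\begin{proof}
Suppose that the product is nonzero at a boundary point $b$. Take a ball $U$ around $b$ on which it has no zero, a ball $U'\subseteq U\cap\Sigma_r(f)$, and an admissible point over $U'$. Apply Theorem \ref{thm:main} with this point, first to $U'$ and then to $U$. We get $U\subseteq\Sigma_r(f)$, a contradiction.
\end{proof}

For $r=1$ and fixed $n$, no method can bound the degree of such a polynomial by a smaller power of $d$ than Theorem \ref{thm:degree} does.

\begin{prop}\label{prop:sharp}
For $n\ge2$ and even $d\ge2$, there is an $f\in\Z[\xx_n]$ of degree $d$ such that $\Sigma_1(f)$ has at least $2(d/2)^n$ boundary points.
\end{prop}
\begin{proof}
Put $c=d/2$, $P(t)=t(t-1)\cdots(t-c+1)$ and
\[G=P\Big(x_1-\sum_{j=2}^nc^{j-1}x_j\Big)^2+\sum_{j=2}^nP(x_j)^2.\]
The first coordinates of the real zeros of $G$ are the integers $0,\ldots,c^n-1$, and $G$ tends to infinity at infinity. Take $f=MG-1$ with $M$ a large integer. Then $\Sigma_1(f)$ omits a neighborhood of each of these integers and contains every point at distance more than $1/4$ from all of them. So it has a boundary point on each side of each of them.
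\end{proof}

\subsection{Problem 3}

Lemma \ref{lem:wall} does not detect isolated solutions $k_0$. We detect them with a second parameter, using a perturbation of the kind employed in \cite{HJ}.

Let $f\in\Z[k,\xx_n]$ have degree $d\ge1$. Let $d'$ be the least even integer with $d'\ge d$, and put $s=1+\sum_jx_j^{d'}$. Apply Algorithm \ref{alg:proj} to $f-us$, with $r=2$ and $k\prec u\prec x_1\prec\cdots\prec x_n$. Let $W^*(k,u)$ be the product of the members of $W$ that involve $u$, other than $u$ itself, and put $Q(k)=W^*(k,0)$. Then $Q\ne0$, and $\deg Q\le\Gamma(n+2,d+2)$ by Theorem \ref{thm:degree}.

\begin{thm}\label{thm:k}
$(1)$ On each interval of $Q\ne0$, the truth of ``$f(k_0,\cdot)\ge0$ on $\R^n$'' does not depend on $k_0$.

$(2)$ For each real root $k_0$ of $Q$, one can compute rationals $k_1,u_0$ such that $f(k_0,\cdot)\ge0$ on $\R^n$ if and only if $f(k_1,\cdot)-u_0s\ge0$ on $\R^n$.

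So Problem 3 reduces to at most $2\deg Q+1$ instances of Problem 1 with rational coefficients.
\end{thm}
\begin{proof}
Put $\mu(k)=\inf_{\R^n}f(k,\cdot)/s$. Every monomial in $\xx_n$ of degree at most $d'$ is bounded by $s$ in absolute value, so $\mu$ is finite and continuous. We have $f(k,\cdot)-us\ge0$ if and only if $u\le\mu(k)$. So the boundary of $\Sigma_2(f-us)$ is the graph of $\mu$. The members of $W$ not involving $u$ vanish at only finitely many $k$. By Lemma \ref{lem:wall} and continuity,
\begin{equation}\label{eq:mu}
\mu(k)\,W^*(k,\mu(k))=0\qquad\text{for all }k\in\R.
\end{equation}

(1) If $\mu(k_0)=0$ and $k_0$ is a limit of points where $\mu\ne0$, then \eqref{eq:mu} gives $Q(k_0)=0$. So the zero set of $\mu$ is open and closed in each interval of $Q\ne0$. The sign of $\mu$ is therefore constant there.

(2) No factor of $W^*$ lies in $\Z[k]$, so $W^*(k_0,u)$ is a nonzero polynomial in $u$. By real root isolation, choose a rational $u_0<0$ such that it has no root in $[u_0,0)$. Then choose a rational $k_1$ such that $W^*(k,u_0)$ has no root on the closed segment from $k_0$ to $k_1$. By \eqref{eq:mu}, $\mu(k_0)\notin[u_0,0)$, and $\mu\ne u_0$ on that segment. Hence
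\[\mu(k_0)\ge0\iff\mu(k_0)>u_0\iff\mu(k_1)\ge u_0.\qedhere\]
\end{proof}

\subsection{Problem 2}

Here no perturbation is needed. For $f\in\Z[\xx_n]$ of degree $d\ge1$, apply Algorithm \ref{alg:proj} to $f-k$, with $r=1$ and $k\prec x_1\prec\cdots\prec x_n$. The members of $W$ have at most $\Gamma(n+1,d)$ real roots in all, and these cut the $k$-axis into open intervals. Test each interval by Theorem \ref{thm:main}, at one admissible point.

\begin{thm}
The infimum of $f$ is the right endpoint of the last interval that passes the test. It is $-\infty$ if no interval passes.
\end{thm}
\begin{proof}
An interval passes exactly when it lies in $\Sigma_1(f-k)=(-\infty,\inf f)$. By Lemma \ref{lem:wall}, a finite infimum is a root of a member of $W$.
\end{proof}

\section{Examples}

We have not implemented the algorithms. The following examples can be checked by hand.

\begin{ex}
Let $f=x^4y^2+x^2y^4-3x^2y^2+1$ be Motzkin's polynomial. Its leading coefficient in $y$ is $x^2$, and its discriminant is $16x^6(x^2-1)^4(x^2-4)^2$. All factors are even, so $\Nproj$ needs six sample values of $x$. In $L_f$ we have
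\[y^2=\frac{3-x^2}{2}+\frac{(x^2-1)\sqrt{x^2-4}}{2x}.\]
The field is unramified over $x=\pm1$. Over $x=\pm2$ the index is $2$ and the residue field is $\Q(\sqrt{-2})$. Over $x=0$ the index is $2$ and the residue field is $\Q(\sqrt{-1})$. So we may take $\Rproj_0(f)=\{x^2+1,\,x^2+2\}$. Neither polynomial has a real root, and $f(3,y)=9y^4+54y^2+1$ is positive. Hence $f\ge0$.
\end{ex}

\begin{ex}
The polynomial $f=x^2+y^2-k^2$ is used in \cite{HJX} to show the need for bad values. Here
\[f-us=(1-u)y^2+p,\qquad p=(1-u)x^2-k^2-u.\]
The even places of its field lie over $u-1$ and $p$, and the second has residue field $L_p$. The even places of $L_p$ lie over $u-1$ and $u+k^2$. So $W^*=(u-1)(u+k^2)$ and $Q=-k^2$.

The tests at $k=\pm1$ fail. For the root $k_0=0$ we may take $u_0=-1$ and $k_1=0$, and the test $2x^2+2y^2+1\ge0$ succeeds. The solution set is $\{0\}$.
\end{ex}

We do not know whether the factor $2^{(n-1)(n-2)/2}$ in Theorem \ref{thm:degree} can be replaced by $2^{O(n)}$.

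\end{document}
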